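# Local Entropy Momentum for Near-Optimal Asynchronous Distributed Learning under Arbitrary Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Local updates and momentum are standard in distributed learning, but worst-case theory gives little reason to combine them. Under bounded variance alone, convex problems are solved near-optimally either by minibatching or by a single worker. We show that this dichotomy fails when the gradient noise is close to an isotropic Gaussian, and we determine the complexity that replaces it.

Let the objective be $L$-smooth, with negative curvature at most $\rho$ and initial gap $\Delta$. Let $K$ workers run $S$ local steps between communications, and suppose $q=\sigma^2/(S\epsilon^2)\ge1$. For all small $\epsilon$, the optimal number of communications needed to find an $\epsilon$-stationary point under arbitrary delays is

$$\frac{\rho\Delta}{\epsilon^2}\Big(q+K\sqrt{\min\{q,\;L/\rho\}}\Big),$$

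up to one factor $\ln(2L/\rho)$. The upper bound is dimension-free and is attained by proximal local SGD with server momentum. It uses neither higher-order smoothness nor sample reuse. The lower bound holds for all randomized methods. In particular, local updates can beat every minibatch method and every single-worker method by a factor of order $K/\ln K$. We also obtain the corresponding result for convex problems.

## 1 Introduction

Large models are usually trained by stochastic gradient descent (SGD) with momentum, distributed over many workers. Asynchronous methods remove the waiting caused by slow workers, and they converge under arbitrary delays (Koloskova, Stich, and Jaggi 2022; Mishchenko et al. 2022). Local updates reduce how often workers communicate (Stich 2019).

Shi, Wang, and Li (2026) combine these ingredients in OrLoMo and prove that it matches the non-convex rate of its synchronous counterpart. Their bound shows that the combination converges, but not that it helps. It gains nothing from momentum, and it is never better than the bound obtained by evaluating all local gradients at one point.

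There is a known obstacle. For smooth convex problems with bounded variance, Woodworth et al. (2021) prove that the better of accelerated minibatch SGD and accelerated single-worker SGD is optimal up to logarithms. They ask which further assumptions allow other methods to win. Gains are known for quadratics (Woodworth et al. 2020), for Lipschitz Hessians (Yuan and Ma 2020), and for repeated queries to stored samples (Woodworth et al. 2018). Under interpolation, Novoselov et al. (2026) determine the rate with stored samples and leave a gap for fresh ones.

In this paper, we keep the objective general and use every sample once. We assume instead that the noise is spread over the coordinates. We propose **l**ocal **e**ntropy **mo**mentum (LEMo) and prove that it is near-optimal. Our contributions are as follows:

- We prove that LEMo attains the complexity bound of OrLoMo with the smoothness constant $L$ replaced by the negative-curvature constant $\rho\le L$, up to a logarithm.
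- We prove a matching lower bound for all randomized methods with unlimited message sizes. It separates local methods from all minibatch methods and all single-worker methods.
- We extend both bounds to convex problems. There, $\tilde O(K)$ communications per worker give linear speedup up to logarithms, however small the target error is.
- We extend the upper bound to state-dependent, non-Gaussian noise with bounded covariance and fourth moment.

Table 1 compares the bounds, where $\kappa=L/\rho$.

| Method | Communications, in units of $\rho\Delta/\epsilon^2$ |
|---|---|
| OrLoMo (needs only bounded variance) | $O(\kappa q+\kappa K\sqrt q)$ |
| Every minibatch method (Theorem 2) | $\Omega(q+K\sqrt\kappa)$ |
| Every single-worker method (Theorem 2) | $\Omega(Kq)$ |
| **LEMo** (Theorem 1) | $O\big((q+K\sqrt{\min\{q,\kappa\}})\ln 2\kappa\big)$ |
| **Every method** (Theorem 2) | $\Omega\big(q+K\sqrt{\min\{q,\kappa\}}\big)$ |

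*Table 1: Complexity of finding an $\epsilon$-stationary point under worst-case delays.*

## 2 Preliminary

In this section, we state the problem and define the class of methods.

### 2.1 Problem Formulation

We consider

$$\min_{w\in\mathbb R^d}F(w)=\mathbb E_{\xi\sim\mathcal D}f(w;\xi).$$

A query at $w$ returns $\nabla f(w;\xi)$ for a fresh sample $\xi$, and nothing else. The goal is a point $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$.

We write $W_2$ for the quadratic Wasserstein distance and $[t]_+=\max\{t,0\}$. The letter $C$ denotes a sufficiently large universal constant.

A function $\varphi$ is *$\rho$-weakly convex* if $\varphi+\frac\rho2\|\cdot\|^2$ is convex. For closed $\rho$-weakly convex $\varphi$ and $\lambda\ge2\rho$, the Moreau envelope is

$$\varphi_\lambda(x)=\min_p\Big\{\varphi(p)+\frac\lambda2\|p-x\|^2\Big\}.$$

It is $\lambda$-smooth and $2\rho$-weakly convex, and it is convex if $\varphi$ is. It lies below $\varphi$ and has the same infimum and minimizers. The minimizing $p$ is the *proximal point* of $x$, and $\nabla\varphi_\lambda(x)=\lambda(x-p)\in\partial\varphi(p)$.

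### 2.2 Asynchronous Local Methods

We use a parameter server with $K$ workers. In one *job*, a worker reads a server message, makes $S$ sequential queries, and sends a reply. At global iteration $t$, the server receives a reply from worker $k_t$ and immediately gives that worker a new job. After $T$ global iterations, the server outputs $\hat w$.

The arrival order $k_0,k_1,\ldots$ is arbitrary but independent of the samples, so delays are unbounded. Messages, memory, computation, and shared randomness are unrestricted.

A *minibatch method* chooses all $S$ query points of a job before seeing any of their answers. A *single-worker method* uses the samples of only one worker.

## 3 Methodology

In this section, we present LEMo, its convergence analysis, and the lower bound. All proofs are in the appendix. Throughout,

$$\kappa=\frac L\rho,\qquad q=\frac{\sigma^2}{S\epsilon^2},\qquad Q=q+K\sqrt{\min\{q,\kappa\}},\qquad \ell=4\ln(20\kappa).$$

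The constants $\sigma,L,\rho,\Delta$ are defined in Assumptions 1–3. Up to a constant, $q$ is the number of jobs needed to estimate one gradient to accuracy $\epsilon$. We assume $q\ge1$.

### 3.1 LEMo

LEMo has two modes.

- If $q\ell^2\le\kappa$, it uses *local mode*, with $\lambda=\rho q\ell^2$ and $\gamma=\ell/(\lambda S)$.
- Otherwise, it uses *minibatch mode*, with $\lambda=4L$.

In either mode, $\alpha=\sqrt{\rho/(2\lambda)}$ and $\beta=(1-\alpha)/(1+\alpha)$.

> **Algorithm 1: LEMo**
>
> **Server:**
> 1. Set $c_0=w_0$ and $J=\lceil\rho\Delta/\epsilon^2\rceil$.
> 2. For $j=0,\ldots,J-1$, set $c_{j+1}=\mathrm{Epoch}(c_j,\lceil12\alpha\ell q\rceil,\lceil4/\alpha\rceil)$.
> 3. Draw $\hat c$ uniformly from $c_0,\ldots,c_{J-1}$.
> 4. Switch to minibatch mode and output $\hat w=\mathrm{Epoch}(\hat c,\lceil6\alpha\kappa q\rceil,\lceil\ell/\alpha\rceil)$.
>
> **Epoch$(c,B,N)$:** Set $x_{-1}=x_0=c$. Repeat the following for $r=0,\ldots,N-1$, then return $x_N$.
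> 1. Set $y_r=x_r+\beta(x_r-x_{r-1})$.
> 2. Issue jobs at $y_r$ until $B$ of them have returned, discarding replies from earlier steps. Let $g_r$ be their average.
> 3. Set $x_{r+1}=y_r-\frac1{4\lambda}\big(g_r+4\rho(y_r-c)\big)$.
>
> **Worker, on receiving $y$:**
> - In local mode, set $v_0=y$ and run $v_{s+1}=v_s-\gamma\big(\nabla f(v_s;\xi_s)+\lambda(v_s-y)\big)$ for $S$ steps. Reply with $\lambda(y-v_S)$.
> - In minibatch mode, reply with the average of $S$ stochastic gradients at $y$.

Each worker returns at most one outdated reply during a server step. Hence a step takes at most $B+K$ global iterations, whatever the delays. Given the past, the accepted replies are i.i.d.

A local reply is usually viewed as an estimate of $\nabla F_\lambda(y)$. The generic bound on its bias is of order $\sigma/\sqrt S=\epsilon\sqrt q$. This is too large, and averaging over workers does not reduce it.

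Our analysis changes the target. Under isotropic noise, the expected reply is very nearly the gradient of another function $V$. This function has the same curvature bounds as $F_\lambda$ and is uniformly close to it, up to an additive constant. The server can therefore accelerate on $V$, and the approximation error does not accumulate over its steps.

**Remark 1.** The function $V$ is, up to sign, the local entropy of Chaudhari et al. (2017a), which Parle uses for parallel training (Chaudhari et al. 2017b). Server momentum on local updates appears in SlowMo (Wang et al. 2020) and DiLoCo (Douillard et al. 2023). Accelerated proximal epochs for weakly convex objectives follow Carmon et al. (2018), and discarding outdated replies follows Tyurin and Richtárik (2023). Our contribution is the complexity of this combination and the proof that it cannot be improved beyond logarithms.

### 3.2 Convergence Analysis

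**Assumption 1.** For every $w$, the noise $\nabla f(w;\xi)-\nabla F(w)$ has mean zero, and its law $\nu_w$ satisfies
$$W_2^2\Big(\nu_w,\;\mathcal N\big(0,\tfrac{\sigma^2}dI\big)\Big)\le\frac{2\sigma^2}\kappa .$$

This implies that the variance is at most $6\sigma^2$. When $\rho=L$, every unbiased oracle with variance at most $\sigma^2$ satisfies Assumption 1. The assumption becomes stronger as $\kappa$ grows.

**Assumption 2.** $\nabla F$ is $L$-Lipschitz and $F$ is $\rho$-weakly convex, where $0<\rho\le L$.

**Assumption 3.** $F(w_0)-\inf F\le\Delta$.

In minibatch mode, let $V=F$. In local mode, define

$$U_y(x)=F(x)+\frac\lambda2\|x-y\|^2,\qquad \theta=\frac{\gamma\sigma^2}{2d},\qquad V(y)=-\theta\ln\int e^{-U_y(x)/\theta}\,dx .$$

**Lemma 1.** *In local mode, $V$ is $\lambda$-smooth and $2\rho$-weakly convex. The values of $V-F_\lambda$ lie in an interval of length $\epsilon^2/\rho$.*

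**Lemma 2.** *In local mode, suppose that $S\ge100\kappa$, which is implied by $\epsilon\le\sigma/\kappa$. Then, in either mode, a reply $g$ computed at $y$ satisfies*
$$\|\mathbb Eg-\nabla V(y)\|^2\le\frac{\rho^2}{48\lambda^2}\|\nabla V(y)\|^2+\epsilon^2,\qquad \mathbb E\|g-\mathbb Eg\|^2\le12\ell q\epsilon^2 .$$

For an epoch with center $c$, let $\Phi=V+2\rho\|\cdot-c\|^2$, with minimizer $x^*$. Define

$$z_r=x_{r-1}+\frac{x_r-x_{r-1}}\alpha,\qquad \mathcal E_r=\Phi(x_r)-\Phi(x^*)+\rho\|z_r-x^*\|^2 .$$

**Lemma 3.** *If, given the past, $g_r$ has mean $\nabla V(y_r)+e_r$ and variance at most $\varsigma^2$, then*
$$\mathbb E[\mathcal E_{r+1}\mid\text{past}]\le\Big(1-\frac{3\alpha}4\Big)\mathcal E_r+\frac\alpha{2\rho}\big(3\|e_r\|^2+\alpha\varsigma^2\big).$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}/\kappa$. For every dimension and every arrival order, LEMo achieves $\mathbb E\|\nabla F(\hat w)\|^2\le C\epsilon^2$ with*
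$$T\le C\,\frac{\rho\Delta}{\epsilon^2}\,Q\ln(2\kappa).$$

Rescaling $\epsilon$ by a constant gives accuracy $\epsilon^2$ with the same order of $T$.

**Remark 2.** Up to logarithms, the bound $\frac{\rho\Delta}{\epsilon^2}(q+K\sqrt q+K)$ corresponds to the rate
$$\sqrt{\frac{\rho\Delta\sigma^2}{ST}}+\Big(\frac{K\rho\Delta\sigma}{T\sqrt S}\Big)^{2/3}+\frac{K\rho\Delta}T .$$
This is the rate of Shi, Wang, and Li (2026) with $\rho$ in place of $L$. Dependence on $\rho$ in the first term is known for sequential methods (Allen-Zhu 2018; Davis and Drusvyatskiy 2019). The second term is the new one.

### 3.3 Lower Bound

**Theorem 2.** *Let $\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}/(C\kappa)$ and $d\ge(L\Delta/\epsilon^2)^C\ln(K\sigma/\epsilon)$. Let $k_t=t\bmod K$ and*
$$f(w;\xi)=F(w)+\langle\xi,w\rangle,\qquad \xi\sim\mathcal N\big(0,\tfrac{\sigma^2}dI\big).$$
*Any randomized method that achieves $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ for all $F$ satisfying Assumptions 2 and 3 needs*
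$$T\ge\frac1C\,\frac{\rho\Delta}{\epsilon^2}\,Q .$$
*For minibatch methods, $Q$ can be replaced by $q+K\sqrt\kappa$. For single-worker methods, it can be replaced by $Kq$.*

**Remark 3.** Take $q=K^2$ and $\kappa=K^4$. In units of $\rho\Delta/\epsilon^2$, LEMo needs $O(K^2\ln 2K)$ global iterations. Every minibatch method and every single-worker method needs $\Omega(K^3)$. In contrast, when $\rho=L$, minibatching is optimal even under Gaussian noise.

The hard function hides a sequence of random directions. A convex "wall" conceals each direction until a query has constant correlation with the preceding one. A single job has too few samples to reach this correlation, so progress requires communication.

Random chains are due to earlier work (Carmon et al. 2020; Arjevani et al. 2023), as is smoothing a hard instance by infimal convolution (Guzmán and Nemirovski 2015). Bubeck et al. (2019) use a different wall to limit parallel queries. The stochastic lower bounds of Arjevani et al. and of Woodworth et al. (2021) hide information through state-dependent Bernoulli noise. Here the noise does not depend on the query, so the objective must do the hiding.

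### 3.4 Convex Problems and Other Noise

**Theorem 3.** *Let $F$ be convex and $L$-smooth, with a minimizer within distance $D$ of $w_0$. Set $\rho=\epsilon/D$, and suppose $\min\{q,\kappa\}\ge C$.*

1. *Let Assumption 1 hold, and let $\sigma\ge LD$ or $S\ge100\kappa$. For every arrival order, one epoch of LEMo and one further job achieve $\mathbb EF(\hat w)-\min F\le C\epsilon D$ with $T\le CQ\ln^2(2\kappa)$.*
2. *Let the noise and arrival order be as in Theorem 2, and let $d\ge\kappa^C\ln(K\sigma/\epsilon)$. Any method that guarantees expected error at most $\epsilon D$ needs $T\ge Q/C$.*

**Remark 4.** Normalize $L=D=\sigma=1$ and let $R=T/K$. Up to logarithms, the optimal error is
$$\frac1{\sqrt{KSR}}+\min\Big\{\frac1{R^2},\frac1{R\sqrt S}\Big\}.$$
Under bounded variance alone, the last entry is $1/\sqrt{RS}$ (Woodworth et al. 2021). In that setting, a large speedup over one worker needs about $\epsilon^{-1/2}$ rounds. Here, taking $q=K^2$ gives linear speedup, up to logarithms, in $\tilde O(K)$ rounds.

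Workers can also enforce Assumption 1 themselves, by averaging samples and adding noise.

**Corollary 1.** *Replace Assumption 1 by the following: at every $w$, the noise has mean zero, covariance at most $\frac{\sigma^2}dI$, and fourth norm moment at most $\nu\sigma^4$, where $\nu\ge1$. If also $\epsilon^2\le\sigma^2/(C\nu\kappa^3d^{3/2})$, then Theorem 1 holds for LEMo with locally preprocessed gradients.*

## 4 Conclusion

We determined, up to one logarithm, the communication complexity of asynchronous non-convex learning with local updates under near-isotropic Gaussian noise. When $q\ll\kappa$, optimality requires adaptive local steps, and local SGD with server momentum attains it up to that logarithm.

The results assume known problem parameters and a small target accuracy. For anisotropic noise, Corollary 1 pays for $d$ times the largest covariance eigenvalue. We do not know whether the trace suffices for additive noise, or whether the logarithm can be removed.

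## References

Allen-Zhu, Z. 2018. How to make the gradients small stochastically. *NeurIPS*.

Arjevani, Y.; Carmon, Y.; Duchi, J.; Foster, D.; Srebro, N.; and Woodworth, B. 2023. Lower bounds for non-convex stochastic optimization. *Math. Program.*

Ball, K. 1997. An elementary introduction to modern convex geometry. In *Flavors of Geometry*.

Bonis, T. 2020. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Relat. Fields*.

Brascamp, H.; and Lieb, E. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*

Bubeck, S.; Jiang, Q.; Lee, Y. T.; Li, Y.; and Sidford, A. 2019. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.

Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2018. Accelerated methods for nonconvex optimization. *SIAM J. Optim.*

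Carmon, Y.; Duchi, J.; Hinder, O.; and Sidford, A. 2020. Lower bounds for finding stationary points I. *Math. Program.*

Chaudhari, P.; et al. 2017a. Entropy-SGD: Biasing gradient descent into wide valleys. *ICLR*.

Chaudhari, P.; et al. 2017b. Parle: Parallelizing stochastic gradient descent. arXiv:1707.00424.

Davis, D.; and Drusvyatskiy, D. 2019. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*

Douillard, A.; et al. 2023. DiLoCo: Distributed low-communication training of language models. arXiv:2311.08105.

Durmus, A.; Majewski, S.; and Miasojedow, B. 2019. Analysis of Langevin Monte Carlo via convex optimization. *JMLR*.

Guzmán, C.; and Nemirovski, A. 2015. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*.

Koloskova, A.; Stich, S.; and Jaggi, M. 2022. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*.

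Mishchenko, K.; Bach, F.; Even, M.; and Woodworth, B. 2022. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*.

Novoselov, K.; Dorn, Y.; Dvinskikh, D.; and Gasnikov, A. 2026. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354.

Shi, C.-W.; Wang, S.-S.; and Li, W.-J. 2026. Ordered local momentum for asynchronous distributed learning under arbitrary delays. arXiv:2601.12322.

Stich, S. 2019. Local SGD converges fast and communicates little. *ICLR*.

Tyurin, A.; and Richtárik, P. 2023. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. *NeurIPS*.

Wang, J.; Tantia, V.; Ballas, N.; and Rabbat, M. 2020. SlowMo: Improving communication-efficient distributed SGD with slow momentum. *ICLR*.

Woodworth, B.; Wang, J.; Smith, A.; McMahan, B.; and Srebro, N. 2018. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*.

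Woodworth, B.; et al. 2020. Is local SGD better than minibatch SGD? *ICML*.

Woodworth, B.; Bullins, B.; Shamir, O.; and Srebro, N. 2021. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*.

Yuan, H.; and Ma, T. 2020. Federated accelerated stochastic gradient descent. *NeurIPS*.

## Appendix

### A. Convergence Analysis

In local mode, $4\rho\le\lambda\le L$. Thus $U_y$ is $2L$-smooth and strongly convex with constant $\lambda-\rho\ge\lambda/2$. Moreover,

$$\ell>11,\qquad \gamma\sigma^2=\frac{\epsilon^2}{\rho\ell},\qquad \gamma\lambda\sigma^2=\ell q\epsilon^2\le\frac{\kappa\epsilon^2}\ell .\tag{1}$$

Let $\pi_y$ be the probability measure with density proportional to $e^{-U_y/\theta}$.

**Proof of Lemma 1.** Differentiation under the integral gives

$$\nabla V(y)=\lambda(y-\mathbb E_{\pi_y}x),\qquad \nabla^2V(y)=\lambda I-\frac{\lambda^2}\theta\operatorname{Cov}(\pi_y).$$

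A density with a $\mu$-strongly convex potential has covariance at most $I/\mu$ (Brascamp and Lieb 1976). Hence $\operatorname{Cov}(\pi_y)\preceq\frac\theta{\lambda-\rho}I$, and

$$-2\rho I\preceq-\frac{\lambda\rho}{\lambda-\rho}I\preceq\nabla^2V\preceq\lambda I .$$

Let $p$ minimize $U_y$. Then $\frac\lambda4\|x-p\|^2\le U_y(x)-F_\lambda(y)\le L\|x-p\|^2$. Comparing the two Gaussian integrals places $V(y)-F_\lambda(y)$ in an interval independent of $y$. Its length is

$$\frac{d\theta}2\ln\frac{4L}\lambda\le\frac{\gamma\sigma^2}4\ln\kappa\le\frac{\epsilon^2}\rho .\qquad\blacksquare$$

**Proof of Lemma 2.** In minibatch mode, the reply is unbiased with variance at most $6\sigma^2/S=6q\epsilon^2$.

Consider local mode. If $\epsilon\le\sigma/\kappa$, then $S\ge\kappa^2/q\ge\kappa\ell^2\ge100\kappa$. The condition $S\ge100\kappa$ gives

$$\gamma L=\frac\kappa{q\ell S}\le\frac1{100q\ell}.\tag{2}$$

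In particular, $x\mapsto x-\gamma\nabla U_y(x)$ is $(1-\gamma\lambda/2)$-Lipschitz.

*Variance.* The noise has conditional mean zero, so
$$\operatorname{Var}(v_{s+1})\le(1-\gamma\lambda/2)\operatorname{Var}(v_s)+6\gamma^2\sigma^2 .$$
Therefore $\lambda^2\operatorname{Var}(v_S)\le12\gamma\lambda\sigma^2=12\ell q\epsilon^2$.

*Reduction to Gaussian noise.* Given the past, couple the noise at step $s$ optimally with $Z_s\sim\mathcal N(0,\frac{\sigma^2}dI)$. The $Z_s$ are then i.i.d. Let $\tilde v_s$ be the local trajectory driven by them. The difference of the two noises has conditional mean zero, so
$$\mathbb E\|v_{s+1}-\tilde v_{s+1}\|^2\le(1-\gamma\lambda/2)\,\mathbb E\|v_s-\tilde v_s\|^2+2\gamma^2\sigma^2/\kappa .$$
By (1),

$$\lambda^2\mathbb E\|v_S-\tilde v_S\|^2\le4\gamma\lambda\sigma^2/\kappa\le4\epsilon^2/\ell .\tag{3}$$

*The Gaussian trajectory.* We use Proposition 2 of Durmus, Majewski, and Miasojedow (2019), which implies the following. Let $U$ be $\mu$-strongly convex and $M$-smooth, let $\pi\propto e^{-U}$, and let $h\le1/M$. If $X^+=X-h\nabla U(X)+\sqrt{2h}Z$ with an independent standard Gaussian $Z$, then

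$$W_2^2(X^+,\pi)\le(1-\mu h)W_2^2(X,\pi)+2h^2Md .$$

Apply this with $U=U_y/\theta$ and $h=\gamma\theta$. The last term equals $2\gamma^3\sigma^2L$. Initially,

$$\lambda^2W_2^2(\tilde v_0,\pi_y)=\|\nabla V(y)\|^2+\lambda^2\operatorname{tr}\operatorname{Cov}(\pi_y)\le\|\nabla V(y)\|^2+\gamma\lambda\sigma^2 .$$

Since $(1-\gamma\lambda/2)^S\le e^{-\ell/2}=1/(400\kappa^2)$, equations (1) and (2) give

$$\lambda^2W_2^2(\tilde v_S,\pi_y)\le\frac{\|\nabla V(y)\|^2+\gamma\lambda\sigma^2}{400\kappa^2}+4\gamma L\cdot\gamma\lambda\sigma^2\le\frac{\|\nabla V(y)\|^2}{400\kappa^2}+\frac{\epsilon^2}{20}.\tag{4}$$

The bias is $\lambda(\mathbb E_{\pi_y}x-\mathbb Ev_S)$. Its squared norm is at most twice the sum of (3) and (4). The claim follows from $\lambda/\rho\le\kappa$ and $\ell>11$. ∎

**Proof of Lemma 3.** We drop the index $r$. The function $\Phi$ is $2\rho$-strongly convex and $2\lambda$-smooth. Put

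$$\eta=\frac1{4\lambda}=\frac{\alpha^2}{2\rho},\qquad G=g+4\rho(y-c),\qquad \bar G=\mathbb EG=\nabla\Phi(y)+e,\qquad b=(1-\alpha)z+\alpha y .$$

The updates give

$$y=\frac{x+\alpha z}{1+\alpha},\qquad z^+=b-\frac\alpha{2\rho}G,\qquad \alpha(b-x^*)=(1-\alpha)(y-x)+\alpha(y-x^*).$$

Smoothness and $-\langle\nabla\Phi(y),\bar G\rangle\le-\frac34\|\bar G\|^2+\|e\|^2$ yield

$$\mathbb E\Phi(x^+)\le\Phi(y)-\frac\eta2\|\bar G\|^2+\eta\|e\|^2+\frac\eta4\varsigma^2 .$$

Expanding the square yields

$$\rho\,\mathbb E\|z^+-x^*\|^2\le\rho\|b-x^*\|^2-\alpha\langle\bar G,b-x^*\rangle+\frac\eta2\big(\|\bar G\|^2+\varsigma^2\big).$$

Strong convexity of $\Phi$ and convexity of the squared norm yield

$$\Phi(y)-\alpha\langle\nabla\Phi(y),b-x^*\rangle\le(1-\alpha)\Phi(x)+\alpha\Phi(x^*)-\alpha\rho\|y-x^*\|^2,$$
$$\|b-x^*\|^2\le(1-\alpha)\|z-x^*\|^2+\alpha\|y-x^*\|^2 .$$

Combining the four inequalities, we obtain

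$$\mathbb E\mathcal E^+\le(1-\alpha)\mathcal E+\alpha\|e\|\|b-x^*\|+\eta\|e\|^2+\eta\varsigma^2 .$$

The points $x$ and $z$ are within $\sqrt{\mathcal E/\rho}$ of $x^*$. So are their convex combinations $y$ and $b$. Hence $\|e\|\|b-x^*\|\le\mathcal E/4+\|e\|^2/\rho$. Using $\eta\le\alpha/(2\rho)$ in the term $\eta\|e\|^2$ finishes the proof. ∎

**Proof of Theorem 1.**

*One epoch.* Since $\nabla V(x^*)=4\rho(c-x^*)$ and $4\rho\le\lambda$,

$$\|\nabla V(y_r)\|^2\le2\lambda^2\big(\mathcal E_r/\rho+\|c-x^*\|^2\big).$$

With $B=\lceil12\alpha\ell q\rceil$, Lemma 2 gives $\alpha\varsigma^2\le\epsilon^2$. Lemmas 2 and 3 then give

$$\mathbb E\mathcal E_{r+1}\le\Big(1-\frac\alpha2\Big)\mathbb E\mathcal E_r+\alpha\Big(\frac\rho{16}\|c-x^*\|^2+\frac{2\epsilon^2}\rho\Big),$$

and therefore

$$\mathbb E\mathcal E_N\le e^{-\alpha N/2}\mathcal E_0+\frac\rho8\|c-x^*\|^2+\frac{4\epsilon^2}\rho .\tag{5}$$

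Let $\Gamma(c)=V(c)-\min\Phi$. Then $\rho\|c-x^*\|^2\le\Gamma(c)$ and $\mathcal E_0\le2\Gamma(c)$. For $N=\lceil4/\alpha\rceil$, inequality (5) and $V\le\Phi$ imply

$$\mathbb E[V(c_{j+1})\mid c_j]\le V(c_j)-\tfrac12\Gamma(c_j)+4\epsilon^2/\rho .$$

By Lemma 1, $V(w_0)-\inf V\le\Delta+\epsilon^2/\rho$. Summing over the epochs gives $\mathbb E\Gamma(\hat c)\le12\epsilon^2/\rho$.

*From $V$ to $F$.* Let $\hat x$ minimize $\Psi=F+2\rho\|\cdot-\hat c\|^2$. We claim that

$$\mathbb E\|\hat x-\hat c\|^2\le C\epsilon^2/\rho^2 .\tag{6}$$

In minibatch mode, this follows from $\rho\|\hat x-\hat c\|^2\le\Gamma(\hat c)$.

In local mode, let $\bar y$ minimize $F_\lambda+2\rho\|\cdot-\hat c\|^2$, and put $t=\|\bar y-\hat c\|$. Strong convexity and Lemma 1 give $\rho t^2\le\Gamma(\hat c)+\epsilon^2/\rho$. The minimizer $p$ of $U_{\bar y}$ satisfies
$$\nabla F(p)=\lambda(\bar y-p)=4\rho(\hat c-\bar y).$$
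Thus $\|p-\hat c\|\le2t$ and $\|\nabla\Psi(p)\|\le12\rho t$. Since $\Psi$ is $3\rho$-strongly convex, $\|\hat x-\hat c\|\le6t$. This proves (6).

*The last epoch.* Here $\Phi=\Psi$, $e_r=0$, $\alpha\varsigma^2\le\epsilon^2/\kappa$, and $\mathcal E_0\le4L\|\hat x-\hat c\|^2$. Lemma 3 and (6) give

$$\mathbb E\mathcal E_N\le\frac{\mathbb E\mathcal E_0}{400\kappa^2}+\frac{\epsilon^2}L\le\frac{C\epsilon^2}L .$$

The function $\Psi$ is $5L$-smooth, and $\nabla F(\hat w)=\nabla\Psi(\hat w)-4\rho(\hat w-\hat c)$. Hence

$$\|\nabla F(\hat w)\|\le\sqrt{10L\mathcal E_N}+4\sqrt{\rho\mathcal E_N}+4\rho\|\hat x-\hat c\|,$$

and $\mathbb E\|\nabla F(\hat w)\|^2\le C\epsilon^2$.

*Cost.* An epoch takes at most $N(B+K)$ global iterations. In the first $J$ epochs, $1/\alpha\le C\min\{\ell\sqrt q,\sqrt\kappa\}$, so each costs $O(\ell Q)$. The last epoch costs $O(\ell(\kappa q+K\sqrt\kappa))$. This is $O(\ell JQ)$, because $\epsilon\le\sqrt{L\Delta}/\kappa$ implies $J\ge\kappa$. ∎

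### B. Lower Bound

#### The hard function

Fix integers $n\ge2$ and $P\ge1$. Choose orthogonal subspaces $E_1,\ldots,E_n$ of dimension $m=\lfloor d/n\rfloor\ge2P$, with projections $\Pi_i$. Independently in each $E_i$, draw a uniformly random orthonormal family $u_{1,i},\ldots,u_{P,i}$. We also write $u_j=u_{a,i}$ for $j=(a-1)n+i$.

We need two scalar functions.

- Let $\chi(t)=1$ for $t\le2$, $\chi(t)=\cos^2(\pi(t-2)/2)$ on $[2,3]$, and $\chi(t)=0$ for $t\ge3$. Then $|\chi'|\le\pi/2$, $\chi'^2\le\pi^2\chi$, and $\chi'$ is $\pi^2/2$-Lipschitz.
- Let $h(t)=0$ for $t\le1$. Let $h'=-128$ on $[2,3]$ and $h'=0$ on $[4,\infty)$, with $h'$ interpolated linearly in between. Then $h$ is nonincreasing and $h\ge-256$.

Set
$$A=450\,n^{3/2}\sqrt P,\qquad \delta=\frac1{8n^{3/2}},\qquad \omega=\frac\delta{A\sqrt P},\qquad \Lambda=3\cdot10^4n^2 .$$

For $x\in\mathbb R^d$, define the *keys* $z_a=\langle u_{a,n},x\rangle$ and the quantities

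$$s_{a,0}=4\Big[\chi(z_a)-\sum_{a'<a}\chi(z_{a'})\Big]_+,\qquad s_{a,i}=\sqrt n\langle u_{a,i},x\rangle\ \ (1\le i<n),\qquad s_{a,n}=z_a .$$

For $1\le i<n$, define

$$\psi_i(x)=\min_{b\in\mathbb R^P}\Big\{\Big\|\Pi_ix-\sum_ab_au_{a,i}\Big\|+\omega\|b\|_1\Big\}.$$

The *walls* are $\mathcal W_0=0$ and $\mathcal W_i=\sqrt n\,[\psi_i-2\delta]_+$. For $0\le i<n$, we call $s_{a,i}-s_{a,i+1}-\frac1n$ the *link* $(a,i)$, and we set

$$\mathcal C_i=\max\Big\{\mathcal W_i,\ \max_a\Big(s_{a,i}-s_{a,i+1}-\frac1n\Big)\Big\}.$$

Finally, let

$$\varphi(x)=\frac12\|x\|^2+\sum_{a=1}^Ph(z_a)+16\sum_{i=0}^{n-1}\mathcal C_i(x)\quad\text{for }\|x\|\le A,$$

and $\varphi=+\infty$ elsewhere. The hard function is the Moreau envelope $H=\varphi_\Lambda$, with proximal map $p(x)$.

A superscript $[j]$ means that every $u_{j'}$ with $j'>j$ is replaced by zero. Let $r_i(x)$ be the distance from $\Pi_ix$ to the span of $u_{1,i},\ldots,u_{P,i}$. On the ball $\|x\|\le A$, with or without a superscript,

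$$r_i\le\psi_i\le r_i+\delta .\tag{7}$$

**Lemma 4.** *The function $H$ is $\Lambda$-smooth and $1000$-weakly convex, and $H(0)-\inf H\le320P$. If $z_P(p(x))<1$, then $\|\nabla H(x)\|\ge2$.*

*Proof.* Where $s_{a,0}>0$, we have $\sum_{a'\le a}\chi(z_{a'})\le2$, so $\|\nabla s_{a,0}\|^2\le32\pi^2$. Each $\psi_i$ is convex and $1$-Lipschitz. Hence every $\mathcal C_i$ is $20\sqrt n$-Lipschitz.

Maxima preserve weak convexity. Thus $\mathcal C_0$ is $20$-weakly convex, and the other $\mathcal C_i$ are convex. It follows that $\varphi$ is $500$-weakly convex. These facts also hold for every $\varphi^{[j]}$. Together with $\varphi(0)\le64$ and $\varphi\ge-256P$, they prove the first sentence.

Let $p=p(x)$. Since $\nabla H(x)\in\partial\varphi(p)$, it suffices to find $v\neq0$ with directional derivative $\varphi'(p;v)\le-2\|v\|$. We distinguish three cases.

*Case 1: $\|p\|=A$.* The non-quadratic part of $\varphi$ is $(A-2)$-Lipschitz on the ball. Take $v=-p$.

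*Case 2: $\|p\|<A$ and some $z_a\in[2,3]$.* Take $v=u_{a,n}$. Among the $\mathcal C_i$, only $\mathcal C_0$ can increase, and its slope is at most $2\pi$. Hence $\varphi'(p;v)\le3-128+32\pi<-2$.

*Case 3: $\|p\|<A$ and no key lies in $[2,3]$.* Let $a$ be the first index with $z_a<2$. It exists because $z_P<1$. Near $p$, we have $s_{a,0}=4$ and $s_{a',0}=0$ for $a'\ne a$. Let $\bar{\mathcal C}$ be $\sum_i\m\,\mathcal C_i$ with these values frozen. This function is convex, and summing the links $(a,0),\ldots,(a,n-1)$ gives

$$\bar{\mathcal C}(p)\ge4-z_a(p)-1\ge1 .\tag{8}$$

Define

$$x^\circ=4u_{a,n}+\frac4{\sqrt n}\sum_{i<n}u_{a,i}+\sum_{a'\ne a}[z_{a'}(p)]_+\,u_{a',n},\qquad v=x^\circ-p .$$

At $x^\circ$, all frozen links are negative, and all walls vanish by (7). So $\bar{\mathcal C}(x^\circ)=0$.

No key decreases along $v$, so the terms $h(z_{a'})$ do not increase. The last sum in $x^\circ$ is orthogonal to $v$, and the rest of $x^\circ$ has norm at most $\sqrt{32}$. Therefore

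$$\varphi'(p;v)\le\langle p,v\rangle-16\le-\|v\|^2+\sqrt{32}\,\|v\|-16\le(\sqrt{32}-8)\|v\|\le-2\|v\| .\qquad\blacksquare$$

Call $j=(a-1)n+i$ a *level* if $i<n$. There are $P(n-1)$ levels.

**Lemma 5.** *Let $j=(a-1)n+i$ be a level, and let $x\in\mathbb R^d$.*

1. *We have $\|p^{[j]}(x)-p^{[j-1]}(x)\|\le\delta$ and $\|\nabla H^{[j]}(x)-\nabla H^{[j-1]}(x)\|\le2560\sqrt n$.*
2. *Suppose that $p=p^{[j]}(x)$ satisfies*
$$|\langle u_{j'},p\rangle|<\omega\delta\quad\text{for all }j'>j,\tag{9}$$
$$\langle u_j,p\rangle<r_i^{[j]}(p)+4\delta .\tag{10}$$
*Then $p(x)=p$, and hence $\nabla H(x)=\nabla H^{[j]}(x)$.*

*Proof.* (1) Only $\mathcal C_{i-1}$ and $\mathcal C_i$ involve $u_j$. Hence $\varphi^{[j]}-\varphi^{[j-1]}$ is $1280\sqrt n$-Lipschitz on the ball. Adding the strong-convexity inequalities of the two proximal problems gives

$$(\Lambda-500)\,\|p^{[j]}(x)-p^{[j-1]}(x)\|\le1280\sqrt n .$$

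Both claims follow.

(2) Conditions (9) and (10) are open, and a local minimizer of the proximal objective is global. It therefore suffices to show that $\varphi=\varphi^{[j]}$ at every point $p$ of the ball that satisfies them.

*Keys.* By (9), $|z_{a'}|<1$ for $a'\ge a$. So all values of $h$, $\chi$, and $s_{\cdot,0}$ agree in the two functions. Also, $s_{a',0}=0$ for $a'>a$.

*Walls.* Fix $1\le i'<n$. If $r_{i'}^{[j]}\le\delta$, then $\psi_{i'}\le\psi_{i'}^{[j]}\le2\delta$, and both walls vanish.

Otherwise, let $b$ attain $\psi_{i'}^{[j]}$. Its coefficients on the removed vectors are zero, and its residual has norm greater than $\delta$. In the problem defining $\psi_{i'}$, the derivative of the residual norm in each such coefficient has magnitude less than $\omega$, by (9). Thus $b$ satisfies the optimality conditions of that convex problem, and $\psi_{i'}=\psi_{i'}^{[j]}$.

*Links.* Links before $(a,i)$ in lexicographic order agree in the two functions. Links after it are negative in both, by (9) and $1/n=8\sqrt n\,\delta$, so they do not affect the maxima. In both functions, the link $(a,i)$ is less than

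$$\sqrt n\,\big(r_i^{[j]}+4\delta+\delta-8\delta\big)\le\mathcal W_i^{[j]}=\mathcal W_i .$$

It does not affect the maximum either. ∎

#### One level per round

An *$(R,M,S')$-protocol* has $R$ rounds. Each round has at most $M$ jobs, and each job makes at most $S'$ sequential queries. A query may depend on a shared seed, on all answers from earlier rounds, and on earlier answers within its own job. The output $\hat w$ may depend on everything.

**Lemma 6.** *Let $C_0=32\cdot2560^2$. Suppose that queries return $\nabla H$ plus independent $\mathcal N(0,\frac{\bar\sigma^2}dI)$ noise, and that*
$$R<P(n-1),\qquad \bar\sigma^2\ge C_0n^2S',\qquad d\ge(2nP)^C\ln(2MS').$$
*Then every $(R,M,S')$-protocol has $z_P(p(\hat w))<1$ with probability at least $1/2$.*

*Proof.* Treat $\hat w$ as a query in round $R+1$, and let $j_r$ be the $r$-th level. Consider an *ideal run*, with the same seed and noise, in which round $r$ is answered using $H^{[j_r]}$.

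Call a query $x$ of round $r$ *good* if $p^{[j_r]}(x)$ satisfies (9) and (10) with $j=j_r$. If all ideal queries are good, Lemma 5 and induction show that the ideal and real runs coincide. In that case, (9) also gives $z_P(p(\hat w))<1$. It remains to bound the probability of a bad query. Fix a round, and write $j=j_r=(a-1)n+i$.

We use the spherical cap bound (Ball 1997, Lemma 2.2). If $u$ is uniform on the unit sphere of $\mathbb R^{m'}$ and $e$ is a unit vector, then $\mathbb P(\langle u,e\rangle\ge t)\le e^{-m't^2/2}$ for $t\ge0$.

*Failure of (9).* The point $p^{[j]}(x)$ has norm at most $A$. It depends only on $u_1,\ldots,u_j$, the seed, and the noise. Given these, each later direction is uniform on the unit sphere of a subspace of dimension at least $m/2$. So one query violates (9) with probability at most

$$2nP\exp\big(-m\omega^2\delta^2/(4A^2)\big).\tag{11}$$

*Failure of (10).* Let $E'$ be the orthogonal complement of $u_{1,i},\ldots,u_{a-1,i}$ in $E_i$, and put $p'=p^{[j-1]}(x)$. Both sides of (10) are $1$-Lipschitz. By Lemma 5(1), a violation implies $\langle u_j,p'\rangle>r_i^{[j]}(p')$. Since $r_i^{[j]}(p')^2=\|\Pi_{E'}p'\|^2-\langle u_j,p'\rangle^2$, it implies

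$$\langle u_j,p'\rangle>\|\Pi_{E'}p'\|/\sqrt2 .\tag{12}$$

Condition on $u_1,\ldots,u_{j-1}$, the seed, and all earlier rounds. Then $u_j$ is uniform on the unit sphere of $E'$. Fix one job, and let $\mathcal A$ be the event that one of its queries satisfies (12).

Let $\mathbb P$ be the joint law of $u_j$ and the job's answers. Let $\mathbb P_0$ be their law when the job is answered using $H^{[j-1]}$ instead. Under $\mathbb P_0$, every $p'$ is independent of $u_j$. Hence $\mathbb P_0(\mathcal A)\le S'e^{-m/8}$.

For two Gaussians with covariance $\frac{\bar\sigma^2}dI$ and mean difference $e$, the likelihood ratio has second moment $\exp(d\|e\|^2/\bar\sigma^2)$. Apply this conditionally to each successive answer. Lemma 5(1) and $d\le2nm$ give

$$\mathbb E_0\Big[\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2\Big]\le\exp\Big(\frac{2560^2\,nS'd}{\bar\sigma^2}\Big)\le e^{m/16}.$$

By Cauchy–Schwarz,

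$$\mathbb P(\mathcal A)\le\sqrt{S'}\,e^{-m/32}.\tag{13}$$

Sum (11) over at most $nPMS'$ queries and (13) over at most $nPM$ jobs. Since $A/(\omega\delta)$ is polynomial in $nP$, the condition on $d$ makes the total at most $1/2$. ∎

**Proof of Theorem 2.** Translate so that $w_0=0$, and set

$$\mu=\frac\rho{10^6},\qquad P=\Big\lfloor\frac{\mu\Delta}{320\epsilon^2}\Big\rfloor,\qquad F(w)=\frac{\epsilon^2}\mu H\Big(\frac{\mu w}\epsilon\Big).$$

The hypothesis on $\epsilon$ ensures $P\ge C$ and $\sigma^2/\epsilon^2\ge4C_0\kappa$. For $2\le n\le2\sqrt\kappa$, Lemma 4 shows that $F$ satisfies Assumptions 2 and 3. A query to $F$ is equivalent to a query to $H$ with $\bar\sigma=\sigma/\epsilon$.

Suppose that $C_0n^2S'\le\sigma^2/\epsilon^2$ and $M\le KS$. If $R<P(n-1)$, Lemmas 4 and 6 give $\mathbb E\|\nabla F(\hat w)\|^2\ge2\epsilon^2$. By averaging, this also holds for some fixed choice of the directions. Hence every successful $(R,M,S')$-protocol has

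$$R\ge P(n-1).\tag{14}$$

Put $S_0=\lfloor\sigma^2/(4C_0\epsilon^2)\rfloor\ge1$.

*The term $q$.* List the $ST$ queries of the delivered jobs in order of arrival, and cut the list into rounds of $S_0$ queries. With $n=2$ and $M=1$, inequality (14) gives $\lceil ST/S_0\rceil\ge P$. Thus $T\ge Pq/C$.

*The term $K\sqrt{\min\{q,\kappa\}}$.* When $k_t=t\bmod K$, the job arriving at iteration $t$ depends only on jobs that arrived by iteration $t-K$. So the method is a $(\lceil T/K\rceil,K,S)$-protocol.

- If $q\ge4C_0$, apply (14) with $n=\lfloor\min\{\sqrt{q/C_0},2\sqrt\kappa\}\rfloor$.
- If $1\le q<4C_0$, split each round into $\lceil S/S_0\rceil=O(1)$ rounds and use $n=2$.

In both cases, $T\ge PK\sqrt{\min\{q,\kappa\}}/C$.

*Restricted methods.* A minibatch method is a $(\lceil T/K\rceil,KS,1)$-protocol, so (14) applies with $n=\lfloor2\sqrt\kappa\rfloor$. A single-worker method uses at most $\lceil T/K\rceil$ jobs, so the argument for the term $q$ gives $\lceil T/K\rceil\ge Pq/C$. ∎

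### C. Convex Problems and Other Noise

**Proof of Theorem 3.** Here $\rho D^2=\epsilon^2/\rho=\epsilon D$.

*Upper bound.* Run $\mathrm{Epoch}(w_0,\lceil12\alpha\ell q\rceil,\lceil\ell/\alpha\rceil)$, at cost $O(\ell^2Q)$. Let $w^*$ be the given minimizer of $F$. It also minimizes $F_\lambda$, so Lemma 1 gives $\inf V\ge V(w^*)-\epsilon D$. Moreover, $\min\Phi\le V(w^*)+2\epsilon D$. Consequently,

$$2\rho\|w_0-x^*\|^2\le3\epsilon D,\qquad \mathcal E_0\le2\lambda\|w_0-x^*\|^2\le12\kappa\epsilon D .$$

Inequality (5) now gives $\mathbb EV(x_N)\le V(w^*)+C\epsilon D$. In minibatch mode, output $x_N$.

In local mode, Lemma 1 gives $\mathbb EF_\lambda(x_N)-\min F\le C\epsilon D$. Run one more job at $y=x_N$, and output $\hat w=\frac1S\sum_{s<S}v_s$. Let $p$ minimize $U_y$. Since $\|\nabla U_y\|^2\le4L(U_y-F_\lambda(y))$ and $\gamma\le1/(4L)$,

$$\mathbb E\|v_{s+1}-p\|^2\le\mathbb E\|v_s-p\|^2-\gamma\,\mathbb E[U_y(v_s)-F_\lambda(y)]+6\gamma^2\sigma^2 .$$

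Sum over $s$ and use convexity, $F\le U_y$, $\gamma S=\ell/\lambda$, and $\frac\lambda2\|y-p\|^2\le F_\lambda(y)-\min F$. This gives

$$\mathbb EF(\hat w)-\min F\le2\big(\mathbb EF_\lambda(y)-\min F\big)+6\gamma\sigma^2\le C\epsilon D .$$

*Lower bound.* Use the construction of Appendix B with $P=1$, $h\equiv0$, and $\chi\equiv1$. Then $\varphi$ and $H$ are convex, and the proofs of Lemmas 5 and 6 are unchanged.

The point $x^\circ$ gives $\min H\le16$. Since $\varphi\ge\frac12\|\cdot\|^2$, the minimizer has norm less than $6$. If $z_1(p(x))<1$, summing the links as in (8) gives $H(x)\ge\varphi(p(x))\ge32$.

Let $F(w)=\epsilon D\,H(6w/D)$. This function is $36\rho\Lambda$-smooth, and it corresponds to $\bar\sigma=\sigma/(6\epsilon)$. Suppose that

$$36\Lambda\le\kappa,\qquad 36C_0n^2S'\le\sigma^2/\epsilon^2 .$$

By Lemma 6, every $(R,M,S')$-protocol with $M\le K$ and $R\le n-2$ has expected error at least $8\epsilon D$.

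Taking $n=3$ and one round of $ST$ sequential queries gives $T\ge q/C$. Taking $S'=S$ and the largest admissible $n$ gives $\lceil T/K\rceil\ge n-1$. Hence $T>K(n-2)\ge K\sqrt{\min\{q,\kappa\}}/C$. ∎

**Proof of Corollary 1.** Let $m$ be an even integer equal, up to rounding, to a large constant times $\nu\kappa d^{3/2}$. The hypothesis gives $\epsilon^2\le\sigma^2/(m\kappa^2)$.

If $S<m$, then $q>\kappa^2$, so LEMo uses minibatch mode. The analysis of that mode needs only bounded variance. Assume therefore that $S\ge m$.

Put $s^2=\sigma^2/d$, and let $\Sigma\preceq s^2I$ be the noise covariance at $w$. From $m$ gradients $g_1,\ldots,g_m$ at $w$, form the matrix
$$\frac1m\sum_{i\le m/2}(g_{2i}-g_{2i-1})(g_{2i}-g_{2i-1})^\top .$$
Let $\hat\Sigma$ be its Frobenius projection onto $\{0\preceq X\preceq s^2I\}$. With an independent standard Gaussian $Z$, define the unbiased estimator

$$G=\frac1m\sum_ig_i+\frac1{\sqrt m}\big(2s^2I-\hat\Sigma\big)^{1/2}Z .$$

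We have $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le C\nu\sigma^4/m$. On matrices bounded below by $s^2I$, the square root is $1/(2s)$-Lipschitz in Frobenius norm. So replacing $\hat\Sigma$ by $\Sigma$ changes $\sqrt m\,G$ by at most $C\nu d\sigma^2/m$ in mean square.

After this replacement, $\sqrt m\,(G-\nabla F(w))$ has the law of $\sqrt2\,s\,m^{-1/2}\sum_iX_i$. Here the $X_i$ are i.i.d. and centered, with identity covariance and $\mathbb E\|X_1\|^4\le C\nu d^2$. For such vectors, Theorem 1 of Bonis (2020) implies

$$W_2^2\Big(m^{-1/2}\sum_iX_i,\ \mathcal N(0,I)\Big)\le\frac{C\sqrt d\;\mathbb E\|X_1\|^4}m .$$

Combining the two estimates, with $\sigma'^2=2\sigma^2/m$, we obtain

$$W_2^2\Big(G-\nabla F(w),\ \mathcal N\big(0,\tfrac{\sigma'^2}dI\big)\Big)\le\frac{C\nu d^{3/2}}m\,\sigma'^2\le\frac{2\sigma'^2}\kappa .$$

Thus $G$ satisfies Assumption 1 with $\sigma'$ in place of $\sigma$, and $\epsilon\le\sigma'/\kappa$. A job can evaluate $G$ sequentially $\lfloor S/m\rfloor$ times, so the new value of $q$ lies in $[2q,4q]$. Theorem 1 completes the proof. ∎
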